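# The Minimax Price of Learning the Kernel: a Cube-Root Law and the Exact Rate for $\ell_p$-MKL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much accuracy multiple kernel learning (MKL) must lose because the kernel weights are unknown. Let $r$ be the minimax risk when the weights are known. For $M$ arbitrary kernels and $n$ samples, a single estimator attains
$$r+r^{2/3}\,(M\log M/n)^{1/3}+1/n$$
up to a constant, simultaneously for all nonnegative weights. No incoherence, eigenvalue decay or sup-norm condition is used. The bound is optimal up to the factor $(\log M)^{1/3}$. For the $\ell_p$-mixed-norm ball with $1<p<2$ we obtain upper and lower bounds that match including the logarithm. In the worst case, this ball is harder than its hardest single kernel combination by a factor of order $(M\log M)^{\gamma(p)}$, where $\gamma(p)=2(p-1)(2-p)/(p^2+4p-4)$. Finally, we show that the loss exceeds every power of $\log M$ even for kernels of rank one.

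## 1 Introduction

Multiple kernel learning fits a function using a combination $k_\theta=\sum_{m=1}^M\theta_mk_m$ of given kernels, with weights $\theta\ge0$ chosen from the data (Lanckriet et al., 2004). A norm constraint on the weights leads to $\ell_p$-MKL (Micchelli and Pontil, 2005; Kloft et al., 2011). The basic statistical question is what it costs to learn the weights.

The first answers were uniform bounds of order $n^{-1/2}$. They depend on $M$ through an additive dimension term (Srebro and Ben-David, 2006) or, for convex combinations, through a logarithmic factor (Cortes et al., 2010). Fast rates were obtained for sparse MKL (e.g., Koltchinskii and Yuan, 2010) and then for $\ell_p$-MKL (Suzuki, 2011a; Kloft and Blanchard, 2011). Suzuki's bound has the form
$$n^{-\frac1{1+s}}M^{1-\frac{2s}{p(1+s)}}R^{\frac{2s}{1+s}}+\frac{M\log M}{n},\tag{1}$$
apart from a lower-order term. Here $R$ is the mixed norm of the truth and $s$ describes the eigenvalue decay. He showed that the first term is minimax optimal for orthogonal kernels with a common spectrum, and asked whether the second term can be replaced by something smaller. That term also appears in his extension to general mixed norms (Suzuki, 2011b).

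These fast rates describe the kernels by worst-case parameters and restrict their correlation. The actual difficulty of learning with $k_\theta$ is determined by the spectrum of $k_\theta$ itself, and it can be far below such bounds. We therefore compare with the minimax risk $r(\theta)$ of a learner who is told $\theta$. For $M=1$, adapting to the weight costs essentially nothing (see Bellec and Yang, 2019). For general $M$, the familiar prices from aggregation theory are $\log M/n$ for selection and $M/n$ for linear combination (Tsybakov, 2003). Neither is the answer here.

- The price of unknown weights is $r^{2/3}(M/n)^{1/3}$, up to a factor $(\log M)^{1/3}$ (Theorems 2 and 4).
- On the $\ell_p$ ball, $1<p<2$, we find the exact order of the largest minimax risk compatible with a given value of $\sup_\theta r(\theta)$ (Theorems 3 and 5). For $p=4/3$ the worst ratio is $(M\log M)^{1/7}$.
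- Even in linear regression with $M$ features, the ratio can reach $\exp(c\sqrt{\log M})$ (Theorem 7).

Thus the term $M\log M/n$ can be replaced by a geometric mean with $r$, for all kernels. It cannot in general be replaced by a polylogarithmic multiple of $r$.

## 2 Preliminary

### 2.1 Problem Formulation

Let $\Pi$ be a known input distribution, and let $\|\cdot\|$ denote the norm of $L_2(\Pi)$, as well as the operator norm. We are given $M\ge2$ kernels with integral operators $K_1,\dots,K_M$. We assume only that these operators are compact and positive semidefinite. The unit ball of the RKHS of $k_\theta$, viewed in $L_2(\Pi)$, is
$$B_\theta=\{K_\theta^{1/2}x:\|x\|\le1\},\qquad K_\theta=\sum_m\theta_mK_m .$$

Our theorems hold in both of the following models, with $n\ge2$.

- **(G)** We observe $f^*$ in Gaussian white noise of level $n^{-1/2}$ on $L_2(\Pi)$. When $\Pi$ is uniform on $n$ points, this is fixed-design regression with standard normal noise.
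- **(R)** We observe $n$ i.i.d. pairs $(X_i,Y_i)$ with $X_i\sim\Pi$, $|Y_i|\le1$ and $\mathrm E[Y_i\mid X_i]=f^*(X_i)$.

We write $\mathcal R(\mathcal F)=\inf_{\hat f}\sup\mathrm E\|\hat f-f^*\|^2$, where the supremum is over all laws in the model with $f^*\in\mathcal F$.

Let $\lambda_1(K)\ge\lambda_2(K)\ge\cdots$ be the eigenvalues of $K$. Our benchmark is
$$r(\theta)=\min_{j\ge0}\Big\{\frac jn+\lambda_{j+1}(K_\theta)\Big\}.$$
In either model, estimating the first $j$ eigen-coefficients gives $\mathcal R(B_\theta)\le r(\theta)$. In model (G) the reverse inequality holds up to a universal constant (Donoho et al., 1990).

For $1<p<2$ put
$$v=\frac2p-1,\qquad u=1-v,\qquad \delta=uv=\frac{2(p-1)(2-p)}{p^2}.$$
Let $\mathcal H_p(R)$ be the set of sums $\sum_mf_m$ with $\sum_m\|f_m\|_{\mathcal H_m}^p\le R^p$, where $\mathcal H_m$ is the RKHS of $k_m$. The squared RKHS norm for $k_\theta$ is the minimum of $\sum_m\|f_m\|_{\mathcal H_m}^2/\theta_m$ over decompositions. Hölder's inequality then gives the standard identity
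$$\mathcal H_p(R)=\bigcup_{\theta\in\Theta_p(R)}B_\theta,\qquad \Theta_p(R)=\{\theta\ge0:\|\theta\|_{1/v}\le R^2\}$$
(Micchelli and Pontil, 2005). The benchmark for the hardest single combination is
$$r_p=\sup_{\theta\in\Theta_p(R)}r(\theta).$$

### 2.2 Notations and Model Selection

The constants $c,C$ are universal, and $c_p,C_p$ depend only on $p$. For $T\subset\{1,\dots,M\}$, the vector $\theta_T$ agrees with $\theta$ on $T$ and vanishes elsewhere. Let $V_d(\theta)$ be the span of $d$ leading eigenvectors of $K_\theta$, chosen by a fixed rule. If the rank of $K_\theta$ is less than $d$, we take its range.

For a finite-dimensional subspace $V$, let $Q_V$ be the projection onto $V^\perp$, and put
$$e(\theta,V)=\sup_{f\in B_\theta}\operatorname{dist}(f,V)^2=\|Q_VK_\theta Q_V\|.$$
This quantity is monotone, homogeneous and subadditive in $\theta$, and it decreases when $V$ grows. The definition of $r(\theta)$ gives
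$$e(\theta,V_d(\theta))=\lambda_{d+1}(K_\theta)\le r(\theta)\qquad\text{whenever }d\ge nr(\theta).\tag{2}$$

Our estimators come from the following known result.

**Proposition 1.** *Let $\mathcal V$ be a countable family of finite-dimensional subspaces, with weights satisfying $\sum_Ve^{-x_V}\le1$. In either model there is an estimator such that, for every $f^*$,*
$$\mathrm E\|\hat f-f^*\|^2\le C\inf_{V\in\mathcal V}\Big\{\operatorname{dist}(f^*,V)^2+\frac{\dim V+x_V+1}{n}\Big\}.$$

For (G) this is the model selection theorem of Birgé and Massart (2001). For (R), estimate the coefficients in an orthonormal basis of each $V$ from half of the sample. Each coefficient has variance at most $C/n$, since $\mathrm E[Y^2\varphi(X)^2]\le1$ when $\|\varphi\|=1$. Clip these estimators to $[-1,1]$ and aggregate them on the other half by the progressive mixture rule. This adds at most $Cx_V/n$ to the risk of the estimator indexed by $V$ (Catoni, 2004).

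## 3 Convergence Rate of MKL with Arbitrary Kernels

The first theorem places no constraint on the weights.

**Theorem 2.** *For any $M$ kernels there is an estimator such that, for every $f^*$,*
$$\mathrm E\|\hat f-f^*\|^2\le C\inf_{\theta\ge0}\Big\{\operatorname{dist}(f^*,B_\theta)^2+r(\theta)+r(\theta)^{2/3}\Big(\frac{M\log M}{n}\Big)^{1/3}+\frac1n\Big\}.$$

The proof is in Appendix A. The cube root comes from two separate savings. Suppose we accept an approximation error $h$ times that of the oracle.

- The weight vector can be dominated by $h$ reference vectors outside a set of about $M/h$ coordinates.
- A fraction $1/h$ of the remaining kernels already locates their leading eigenspace to the accepted accuracy.

Only about $M/h^2$ weights then have to be described. Balancing $hr$ against $M\log M/(nh^2)$ gives the theorem.

On the $\ell_p$ ball the price is smaller. For $2/n\le r\le M/n$ define
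$$\Psi_p(r)=r\cdot\min\Big\{(nr)^{v},\ \Big(\frac{M}{nr}\log\frac{eM}{nr}\Big)^{\frac{\delta}{1+\delta}}\Big\}.$$

**Theorem 3.** *Let $1<p<2$ and $r_p\le r$. If $2/n\le r\le M/n$, then*
$$\mathcal R(\mathcal H_p(R))\le C_p\Psi_p(r).$$
*For $r$ outside this range, $\mathcal R(\mathcal H_p(R))\le C_pr$.*

The proof is in Appendix B.

### 3.1 Comparison with existing bounds

Suppose, as in Suzuki (2011a), that $\lambda_j(K_m)\le c_0j^{-1/s}$ with $0<s<1$. For $\lambda>0$, the number of eigenvalues of $K_\theta$ above $\lambda$ is at most
$$2\operatorname{tr}K_\theta(K_\theta+\lambda)^{-1}\le2\sum_m\operatorname{tr}\theta_mK_m(\theta_mK_m+\lambda)^{-1}\le C_{s,c_0}\sum_m(\theta_m/\lambda)^s .$$
Hence $r(\theta)\lesssim(\sum_m\theta_m^s/n)^{1/(1+s)}$. On $\Theta_p(R)$ we have $\sum_m\theta_m^s\le M^{1-sv}R^{2s}$. So $r_p$ is at most a constant times the first term of (1), which we call $\bar r$. Theorem 3 therefore gives the rate
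$$\bar r+\bar r^{\frac1{1+\delta}}\Big(\frac{M\log M}{n}\Big)^{\frac\delta{1+\delta}}.$$
The exponent $\delta/(1+\delta)$ is at most $1/5$, and it tends to zero as $p$ approaches $1$ or $2$.

This rate needs neither Suzuki's incoherence and embedding assumptions nor the uncorrelatedness assumed by Kloft and Blanchard (2011). It improves automatically when the combined kernels have smaller spectra than the worst case. On the other hand, those papers analyze the convex $\ell_p$-MKL estimator, whereas ours uses $\Pi$ and searches a large family of subspaces.

The closest results for arbitrary designs are those of Zhang (2013, 2027). For rank-one kernels and $p\le1$, he determines the minimax risk of every design up to a logarithmic factor, in terms of Kolmogorov widths.

## 4 Lower bound of learning rate

We now show that the polynomial factors in both theorems are necessary.

**Theorem 4.** *Let $2/n\le r\le M/n$. There exist $\Pi$, kernels $k_1,\dots,k_M$ and a finite set $\Theta$ of weights such that $r(\theta)\le r$ on $\Theta$ and*
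$$\mathcal R\Big(\bigcup_{\theta\in\Theta}B_\theta\Big)\ge c\min\{r^{2/3}(M/n)^{1/3},\,1\}.$$

**Theorem 5.** *Let $1<p<2$, $R>0$ and $2/n\le r\le M/n$. There exist $\Pi$ and kernels $k_1,\dots,k_M$ such that $r_p\le r$ and*
$$\mathcal R(\mathcal H_p(R))\ge c_p\min\{\Psi_p(r),\,1\}.$$

In model (G) the minimum with $1$ can be omitted in both theorems. The proofs are in Appendix C.

The first term in the minimum defining $\Psi_p(r)/r$ increases with $r$, and the second decreases. They have the same order when $nr\asymp(M\log M)^{u/(1+u+\delta)}$. Theorems 3 and 5 thus give the following.

**Corollary 6.** *In model (G), for $1<p<2$,*
$$\sup_{\Pi,\,k_1,\dots,k_M}\ \frac{\mathcal R(\mathcal H_p(R))}{\sup_{\theta\in\Theta_p(R)}\mathcal R(B_\theta)}\ \asymp_p\ (M\log M)^{\gamma(p)},\qquad \gamma(p)=\frac{2(p-1)(2-p)}{p^2+4p-4}.$$

The kernels in Theorems 4 and 5 have very large rank. One might hope that the loss is always polylogarithmic in the total number of features. The next theorem rules this out.

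**Theorem 7.** *For every large $M$ there are $M$ rank-one kernels on a set $\mathcal X$ of at most $M$ points, with $\Pi$ uniform, such that the following holds. For each $n\ge|\mathcal X|$ there is a finite set $\Theta$ with $r(\theta)\le2/n$ on $\Theta$ and*
$$\mathcal R\Big(\bigcup_{\theta\in\Theta}B_\theta\Big)\ge\frac{\exp(c\sqrt{\log M})}{n}.$$

Taking $n=|\mathcal X|$ in model (G) gives ordinary linear regression. There, no estimator can match principal component regression with the best feature scaling up to a polylogarithmic factor.

## 5 Conclusion and Discussion

We have found the worst-case cost of unknown kernel weights, measured against the minimax risk for known weights. It follows a cube-root law for unrestricted weights and the law $\Psi_p$ on the $\ell_p$ ball. The lower bounds concern arbitrary kernels. They do not say that these factors are needed for orthogonal kernels with regular spectra.

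Three questions remain.

- Theorems 2 and 4 differ by $(\log M)^{1/3}$. In our construction, this corresponds to the gap between the Gilbert–Varshamov and Plotkin bounds for $h$-ary codes of relative distance $1-4/h$.
- For rank-one kernels, the worst ratio lies between $\exp(c\sqrt{\log M})$ and $C(M\log M)^{1/3}$. We do not know its order.
- Our estimators are not computationally efficient, and in model (R) they require $\Pi$.

## A Proof of Theorem 2

We construct a small family of subspaces that approximates every $B_\theta$ of a given difficulty. This is a nonlinear width bound in the sense of Temlyakov (1998). Fix an integer $d\ge1$ and a number $b>0$, and let
$$\Theta=\{\theta\ge0:\lambda_{d+1}(K_\theta)\le b\}.$$
This set is closed under decreasing coordinates.

The first lemma is a form of the maximum-volume principle (Goreinov and Tyrtyshnikov, 2001; Zhang, 2013).

**Lemma 8.** *Let $y_1,\dots,y_N$ lie within distance $\sqrt b$ of a subspace of dimension at most $d<N$. Suppose that the Gram determinant of $y_1,\dots,y_{N-1}$ is positive and is largest among all subfamilies of size $N-1$. Then*
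$$\operatorname{dist}(y_N,\operatorname{span}\{y_1,\dots,y_{N-1}\})^2\le\frac{N^2b}{(N-d)^2}.$$

*Proof.* Let $G$ be the Gram matrix of all $N$ vectors. If $G$ is singular, the distance is zero. Otherwise, the $N-d$ smallest eigenvalues of $G$ sum to at most $Nb$, so $\operatorname{tr}G^{-1}\ge(N-d)^2/(Nb)$. By Cramer's rule, $(G^{-1})_{NN}$ is the largest diagonal entry of $G^{-1}$. Its reciprocal is the squared distance. ∎

The weights have no prescribed range. The next lemma reduces them to a bounded one.

**Lemma 9.** *There is a family $\mathcal U$ of at most $\binom{M+d}{d}$ subspaces of dimension at most $d$ such that every $\theta\in\Theta$ has some $U\in\mathcal U$ with*
$$\theta_m\|Q_UK_mQ_U\|\le(d+1)^2b\quad\text{for all }m.$$

*Proof.* Let $j=(j_1,\dots,j_M)$ be a vector of nonnegative integers with $|j|=\sum_mj_m\le d$. A system of type $j$ consists, for each $m$, of $j_m$ vectors $K_m^{1/2}x$ with $\|x\|\le1$. Let $D_j$ be the largest Gram determinant of such a system, with $D_0=1$. It is attained by compactness. Let $U_j$ be the span of a maximizer, and let $\mathcal U=\{U_j\}$.

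Multiplying the vectors from kernel $m$ by $\sqrt{\theta_m}$ multiplies every determinant of type $j$ by the same factor $\theta^j=\prod_m\theta_m^{j_m}$. So the same system is a maximizer for every $\theta$.

Given $\theta\in\Theta$, take $|j|\le d$ as large as possible subject to $\theta^jD_j>0$. Among these $j$, maximize $\theta^jD_j$. If $|j|<d$, then $U_j$ contains the range of each $K_m$ with $\theta_m>0$, and we are done.

If $|j|=d$, append to the scaled maximizer any vector $\sqrt{\theta_m}K_m^{1/2}x$ with $\|x\|\le1$. All $d+1$ vectors lie in $B_\theta$, hence within $\sqrt b$ of $V_d(\theta)$. Every subfamily of size $d$ is a scaled system of some type, so its determinant is at most $\theta^jD_j$. Lemma 8 with $N=d+1$ gives the claim. ∎

The third lemma uses the barrier method of Batson, Spielman and Srivastava (2012). For rank-one matrices, see Avron and Boutsidis (2013).

**Lemma 10.** *Let $A_1,\dots,A_N$ be positive semidefinite $d\times d$ matrices, and let $t$ be an integer with $24d\le t\le N$. There is a set $T$ with $|T|\le t$ and*
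$$A_T:=\sum_{m\in T}A_m\succeq\frac{t}{24N}\sum_{m=1}^NA_m .$$

*Proof.* By restricting to the range and changing basis, we may assume $\sum_mA_m=I$. For a set $T$, let $l<\lambda_{\min}(A_T)$ be the solution of $\operatorname{tr}(A_T-lI)^{-1}=N$. For $T=\emptyset$ we have $l=-d/N$. Put $\eta=1/(12N)$. We claim that if $l+\eta\le1/2$, then adding a suitable index increases $l$ by at least $\eta$.

Since $\lambda_{\min}(A_T)-l\ge1/N$, the matrix $G=(A_T-(l+\eta)I)^{-1}$ is positive definite and satisfies
$$N\le\operatorname{tr}G\le2N,\qquad \operatorname{tr}G-N\le\eta\operatorname{tr}G^2,\qquad \operatorname{tr}G^2\ge\frac{(\operatorname{tr}G)^2}{d}\ge4\operatorname{tr}G.$$
Consequently,
$$\sum_{m\notin T}\operatorname{tr}(A_mG^2)=(1-l-\eta)\operatorname{tr}G^2-\operatorname{tr}G\ge\tfrac14\operatorname{tr}G^2,\qquad \sum_{m\notin T}\big(1+\operatorname{tr}(A_mG)\big)\le3N.$$
So some $m\notin T$ has $\operatorname{tr}(A_mG^2)/(1+\operatorname{tr}(A_mG))\ge\eta\operatorname{tr}G^2$. The Woodbury identity gives
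$$\operatorname{tr}(G^{-1}+A_m)^{-1}\le\operatorname{tr}G-\frac{\operatorname{tr}(A_mG^2)}{1+\operatorname{tr}(A_mG)}\le N,$$
which proves the claim.

After at most $t$ steps, either $l>1/2-\eta$ or $l\ge t\eta-d/N$. In both cases $l\ge t/(24N)$. ∎

**Lemma 11.** *Let $h\ge1$ and $t=24d+\lceil48M/h^2\rceil$. Suppose $\theta\in\Theta$ is supported on a set $S$ with $|S|\le2M/h$. Then some $T\subset S$ with $|T|\le t$ satisfies $e(\theta,V_d(\theta_T))\le5hb$.*

*Proof.* If $|S|\le t$, take $T=S$. Otherwise let $P$ be the projection onto $V_d(\theta)$, and apply Lemma 10 to $\theta_mPK_mP$, $m\in S$. Since $t/(24|S|)\ge1/h$, we obtain $T$ with
$$PK_\theta P\preceq h\,PK_{\theta_T}P.$$
Let $x\perp V_d(\theta_T)$ be a unit vector. As $\theta_T\in\Theta$ and $K_{\theta_T}\preceq K_\theta$,
$$\|K_{\theta_T}^{1/2}Px\|\le\|K_{\theta_T}^{1/2}x\|+\|K_\theta^{1/2}(I-P)x\|\le2\sqrt b .$$
Since $P$ commutes with $K_\theta$, we conclude that $\langle x,K_\theta x\rangle\le\langle Px,K_\theta Px\rangle+b\le4hb+b$. ∎

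**Proposition 12.** *Let $b=d/n$, $\ell=\log(2M)$ and $F(d)=d+(d^2M\ell)^{1/3}$. There is a finite family $\mathcal V_d$ of subspaces of dimension at most $CF(d)$ such that $\log|\mathcal V_d|\le CF(d)$ and*
$$\min_{V\in\mathcal V_d}e(\theta,V)\le CF(d)/n\quad\text{for all }\theta\in\Theta.$$

*Proof.*

*Step 1: rounding.* Fix $U\in\mathcal U$ and consider the weights assigned to it by Lemma 9. Put $\kappa_m=\|Q_UK_mQ_U\|$. If $\theta_m\kappa_m\le b/M$, set $\bar\theta_m=0$. Otherwise let $\bar\theta_m$ be the largest number of the form $2^ib/(M\kappa_m)$, with integer $i\ge0$, that does not exceed $\theta_m$. Then $\bar\theta\in\Theta$, and
$$e(\theta,V)\le2e(\bar\theta,V)+b\quad\text{for all }V\supset U.\tag{3}$$
Each coordinate of $\bar\theta$ takes at most $L=2+\log_2(M(d+1)^2)$ values. The set $\mathcal G$ of rounded vectors therefore has at most $L^M$ elements.

Suppose $d>M/1000$. We use the subspaces $U+V_d(\bar\theta)$, whose error is at most $3b$ by (3). Since $L\le C\ell(1+d/M)$, the logarithm of their number is at most
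$$M+d+M\log L\le C(d+M\ell^{1/3})\le CF(d).$$
This settles that case. From now on let $d\le M/1000$, and put $h=\lceil(M\ell/d)^{1/3}\rceil$. Then $h\ge10$, $L\le C\ell$ and $hd\le CF(d)$.

*Step 2: reference vectors.* Say that a tuple $(\theta^1,\dots,\theta^h)\in\mathcal G^h$ *serves* $\bar\theta$ if the set
$$S=\{m:\bar\theta_m>\max_i\theta^i_m\}$$
has at most $2M/h$ elements.

Draw $\bar\theta,\theta^1,\dots,\theta^h$ independently and uniformly from any nonempty subset of $\mathcal G$. By exchangeability, $\mathrm E|S|\le M/(h+1)$. By Markov's inequality, some tuple serves at least half of that subset. Repeating on the unserved vectors, we obtain at most $1+M\log_2L$ tuples that together serve all of $\mathcal G$.

*Step 3: the subspaces.* Given $\bar\theta$, choose one of these tuples that serves it. Apply Lemma 11 to $\bar\theta_S$ to obtain $T$, and let
$$V=U+\sum_{i=1}^hV_d(\theta^i)+V_d(\bar\theta_T).$$
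Then $\dim V\le(h+2)d$. Since $\bar\theta\le\bar\theta_S+\sum_i\theta^i$, we have $e(\bar\theta,V)\le6hb$. By (3), $e(\theta,V)\le13hd/n$.

*Step 4: counting.* The subspace $V$ is determined by $U$, the tuple and the vector $\bar\theta_T$. The number $t$ of Lemma 11 is at most $M$, so $\bar\theta_T$ has at most $\binom MtL^t$ possible values. Thus
$$\begin{aligned}\log|\mathcal V_d|&\le\log\binom{M+d}{d}+\log(1+M\log_2L)+t\log\frac{eML}{t}\\&\le C\Big(d\log\frac{M\ell}{d}+\ell+\frac{M\ell}{h^2}\Big)\le Chd .\qquad∎\end{aligned}$$

*Proof of Theorem 2.* Apply Proposition 1 to the zero subspace, with weight $1$, together with all $V\in\mathcal V_d$, $d\ge1$, with weights $\log|\mathcal V_d|+d+1$. For every $\theta$ and $V$,
$$\operatorname{dist}(f^*,V)^2\le2\operatorname{dist}(f^*,B_\theta)^2+2e(\theta,V).$$
If $r(\theta)<1/n$, then $r(\theta)=\lambda_1(K_\theta)=e(\theta,\{0\})$, and the zero subspace gives the bound. Otherwise take $d=\lceil nr(\theta)\rceil$. By (2), Proposition 12 applies to $\theta$. It provides a subspace whose error, dimension and weight together contribute at most $CF(d)/n$. As $d\le2nr(\theta)$, the theorem follows. ∎

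## B Proof of Theorem 3

By rescaling the kernels we may take $R=1$. Write $\mathcal H_p$ and $\Theta_p$ for the corresponding sets, and let $d=\lceil nr\rceil$. By (2), $e(\theta,V_d(\theta))\le r$ for every $\theta\in\Theta_p$.

If $r<1/n$, every element of $\mathcal H_p$ has squared norm at most $r$, and the zero estimator suffices. Assume from now on that $r\ge1/n$, so that $d\le2nr$.

*Step 1: one subspace.* Take $N=2d+1$ points of $\mathcal H_p$, belonging to $B_{\theta^1},\dots,B_{\theta^N}$ with $\theta^i\in\Theta_p$. The vector $\theta=N^{-v}\max_i\theta^i$, with the maximum taken coordinatewise, lies in $\Theta_p$. So all $N$ points are within squared distance $N^vr$ of $V_d(\theta)$.

Let $W$ be the span of $2d$ points of the compact set $\mathcal H_p$ with the largest Gram determinant. If that determinant is zero, let $W$ be the span of $\mathcal H_p$. Lemma 8 gives
$$\dim W\le2d,\qquad \|Q_Wf\|^2\le12\,d^vr\quad\text{for all }f\in\mathcal H_p.\tag{4}$$
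Proposition 1 now yields $\mathcal R(\mathcal H_p)\le Cr(nr)^v$. This gives the first term of $\Psi_p$ and also covers $r\le2/n$.

*Step 2: functions with few components.* Let $N\ge1$ be an integer. For each nonnegative integer vector $z$ with $\sum_mz_m\le2N$, define $\theta^z\in\Theta_p$ by $\theta^z_m=(z_m/2N)^v$. There are $\binom{M+2N}{2N}$ such vectors.

Suppose $f=\sum_mf_m$ has at most $N$ nonzero components, and that $a_m=\|f_m\|_{\mathcal H_m}$ satisfies $\sum_ma_m^p\le1$. Take $z_m=\lceil Na_m^p\rceil$. Since $2=p(1+v)$, we get $\sum_ma_m^2/\theta^z_m\le2^v$. Therefore
$$\operatorname{dist}(f,V_d(\theta^z))^2\le2r.\tag{5}$$
With $N=M$, Proposition 1 gives $\mathcal R(\mathcal H_p)\le C(r+M/n)$. This covers $r\ge M/n$.

*Step 3: general functions.* Let $nr\le t\le M$, and put
$$J=M^vt^u,\qquad g=(M/t)^\delta=(M/J)^v=(J/t)^u.$$
Take $f=\sum_mf_m\in\mathcal H_p$, with component norms $a_m$ satisfying $\sum_ma_m^p\le1$. Let $S=\{m:a_m^p>1/J\}$, so that $|S|\le J$.

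The components outside $S$ satisfy $\sum_{m\notin S}a_m^2\le J^{-v}$. Their sum therefore lies in $\sqrt g\,B_{\theta^{\rm un}}$, where $\theta^{\rm un}=M^{-v}(1,\dots,1)\in\Theta_p$. It is within squared distance $gr$ of $V_d(\theta^{\rm un})$.

For the components in $S$ we use Maurey's sampling argument (Pisier, 1981). Let $\xi_m$ be independent Bernoulli variables with means $\pi_m=\min\{1,ta_m^p\}\ge t/J$, and set
$$\tilde f=\sum_{m\in S}\frac{\xi_m}{\pi_m}f_m.$$
Then
$$\mathrm E\sum_{m\in S}\xi_m\le t,\qquad \mathrm E\sum_{m\in S}\Big(\frac{\xi_ma_m}{\pi_m}\Big)^p\le(J/t)^{p-1}=g^{p/2}.$$
Applying (4) to each $f_m/a_m$, and then Hölder's inequality, gives
$$\mathrm E\Big\|Q_W\Big(\tilde f-\sum_{m\in S}f_m\Big)\Big\|^2\le\frac{12d^vr}{t}\sum_{m\in S}(a_m^p)^v\le\frac{12d^vrJ^u}{t}\le24gr,$$
where the last step uses $d\le2t$.

By Markov's inequality, some realization satisfies all three bounds with an extra factor $4$. For this realization, (5) with $N=\lceil4t\rceil$ applies to $\tilde f/(4^{1/p}\sqrt g)$. Hence, for some $z$,
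$$\operatorname{dist}\big(f,\ W+V_d(\theta^{\rm un})+V_d(\theta^z)\big)^2\le Cgr.$$
These subspaces have dimension at most $4d$, and there are at most $\exp(Ct\log(eM/t))$ of them. By Proposition 1,
$$\mathcal R(\mathcal H_p)\le C\Big\{r\Big(\frac Mt\Big)^\delta+\frac tn\log\frac{eM}{t}\Big\}.\tag{6}$$

*Step 4: choice of $t$.* Put $x=M/(nr)$, $y=\log(ex)$ and $g_*=(xy)^{\delta/(1+\delta)}$. Choose $t=nr\max\{1,g_*/y\}$, which lies in $[nr,M]$. The first term in (6) is at most $r(xy/g_*)^\delta=rg_*$. The second is at most $r\max\{y,g_*\}\le C_prg_*$. This gives the second term of $\Psi_p$. ∎

## C Proofs of the lower bounds

We use the following consequence of Le Cam's and Fano's inequalities (Tsybakov, 2009, Chapter 2). Suppose $f_1,\dots,f_N$, $N\ge2$, have norm $a$ and pairwise inner products at most $a^2/2$. If $\mathcal F$ contains $tf_i$ for all $i$ and $0\le t\le1$, then in model (G),
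$$\mathcal R(\mathcal F)\ge c\min\{a^2,(\log N)/n\}.\tag{7}$$
In model (R) the same holds, using $Y\in\{-1,1\}$, provided $\|f_i\|_\infty\le1/2$. In both cases the Kullback–Leibler divergence between two such laws is at most $Cn\|f-f'\|^2$.

In the first two proofs, $\varphi_1,\dots,\varphi_N$ are distinct Walsh functions on a discrete cube with the uniform distribution, and $f_i=a\varphi_i$. In model (R) we first reduce $a$ to $\min\{a,1/2\}$, which accounts for the minimum with $1$.

A lower bound of order $r$ is always available. Take $N=\lceil e^{nr}\rceil$ and $K_1=r\sum_i\varphi_i\otimes\varphi_i$, with the other kernels zero. Then $r(\theta)\le r$ whenever $\theta_1\le1$, and (7) applies with $a^2=r$. We may therefore assume below that the integer $h$ exceeds any fixed constant, which may depend on $p$ in Theorem 5.

### Proof of Theorem 4

Let $h=\lfloor(M/(nr))^{1/3}\rfloor>4$ and $L=\lfloor M/h\rfloor$. A uniformly random word in $\{1,\dots,h\}^L$ agrees with a fixed word in more than $4L/h$ places with probability at most
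$$\exp\big((e-1)L/h-4L/h\big)\le e^{-L/h}.$$
Greedy selection thus gives $N\ge e^{L/h}$ words $w_1,\dots,w_N$, any two of which agree in at most $4L/h$ places.

For each position $j$ and symbol $z$, define
$$K_{j,z}=\sum_{i:\,w_i(j)=z}\varphi_i\otimes\varphi_i .$$
This gives $Lh\le M$ kernels, and we set the remaining ones to zero. Let $\theta^i$ give weight $rh/(8L)$ to each of the $L$ kernels $K_{j,w_i(j)}$, and weight zero to the others. Put $\Theta=\{\theta^1,\dots,\theta^N\}$.

The operator $K_{\theta^i}$ has eigenvalue $rh/8$ on $\varphi_i$, and its other eigenvalues are at most $r/2$. Hence
$$r(\theta^i)\le1/n+r/2\le r,\qquad \sqrt{rh/8}\,\varphi_i\in B_{\theta^i}.$$
Moreover $\log N\ge M/(2h^2)\ge nrh/2$. By (7), the minimax risk is at least $crh$. ∎

### Proof of Theorem 5

Take $R=1$ by rescaling. Let $\alpha=1/u>1$, $x=M/(nr)$, $y=\log(ex)$ and
$$h=\Big\lfloor\min\big\{nr/2,\ (xy)^{1/(\alpha+v)}\big\}\Big\rfloor,\qquad \beta=\frac{\log h}{4h^{\alpha-1}},\qquad H=\frac{\beta M}{h}.$$
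Since $v/(\alpha+v)=\delta/(1+\delta)$, we have $rh^v\asymp\Psi_p(r)$.

The function $z^{\alpha+v}/\log z$ increases for $z\ge e$. At $z=(xy)^{1/(\alpha+v)}$ it is at most $C_px$, because $y\le2\log(xy)$. Therefore
$$H=\frac{nr\,x\log h}{4h^\alpha}\ge c_p\,nr\,h^v.\tag{8}$$
In particular we may assume $H\ge1$.

*Step 1: an exponential moment.* Let $Z$ be binomial with parameters $h$ and $1/h$, so that $\mathrm P(Z=j)\le1/j!$. If $\sqrt h<j\le h$, then $\beta j^\alpha\le(j\log j)/2$. If $j\le\sqrt h$, then $\beta j^\alpha\le C_pj$. Using $e^z-1\le ze^z$, we obtain
$$\mathrm Ee^{\beta Z^\alpha}\le1+\beta\sum_{j\ge1}\frac{j^\alpha\max\{j^{j/2},e^{C_pj}\}}{j!}\le1+C_p\beta.\tag{9}$$

*Step 2: a random set system.* Let $N=\lceil8e^H\rceil$. Form sets $S_1,\dots,S_N\subset\{1,\dots,M\}$ by including each element in each set independently with probability $1/h$. For $I\subset\{1,\dots,N\}$ with $|I|=h$, put
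$$Z_m(I)=|\{i\in I:m\in S_i\}|.$$
For fixed $I$, these are independent copies of $Z$. By (9), Markov's inequality and a union bound over at most $N^h$ sets $I$, the following holds with probability at least $1-e^{-2}$:
$$\sum_mZ_m(I)^\alpha\le C_pM+\frac{h\log N+2}{\beta}\le A_pM\quad\text{for all }I.\tag{10}$$
Here $A_p$ depends only on $p$.

The median of $|S_i|$ is at least $\lfloor M/h\rfloor\ge M/(2h)$. So, with probability at least $1/3$, at least $N/4$ of the sets have size at least $M/(2h)$. Since $1/3>e^{-2}$, we can fix a realization with this property and (10).

*Step 3: the kernels.* Define
$$K_m=\tau\sum_{i:\,m\in S_i}\varphi_i\otimes\varphi_i,\qquad \tau=\frac{rh}{2(A_pM)^u}.$$
Let $\theta\in\Theta_p$. The eigenvalues of $K_\theta$ indexed by $I$ sum to $\tau\sum_m\theta_mZ_m(I)$. By (10) and Hölder's inequality with exponents $1/v$ and $1/u$, this sum is at most $rh/2$. Thus $\lambda_h(K_\theta)\le r/2$, and
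$$r_p\le h/n+r/2\le r.$$

If $|S_i|\ge M/(2h)$, take $\theta=|S_i|^{-v}\mathbf 1_{S_i}\in\Theta_p$. The eigenvalue of $K_\theta$ on $\varphi_i$ is $\tau|S_i|^u\ge c_prh^v$. Hence $\mathcal H_p$ contains at least $2e^H$ orthogonal functions of squared norm $c_prh^v$. Inequalities (7) and (8) complete the proof. ∎

### Proof of Theorem 7

The features are the local views of the line test for low-degree polynomials (Rubinfeld and Sudan, 1996).

Let $q$ be a large prime and $D=\lfloor\log_2q\rfloor$. By Bertrand's postulate, we can arrange that $q^{3D+1}\le M$ and $q\ge\exp(c\sqrt{\log M})$. Let $\mathcal X=\mathbb F_q^D\times\mathbb F_q$, and let $\{e_x\}$ be the orthonormal basis of normalized point indicators.

For $a,a'\in\mathbb F_q^D$ and a univariate polynomial $\sigma$ of degree at most $D$, put
$$z_{a,a',\sigma}=\sum_{t\in\mathbb F_q}e_{(a+ta',\,\sigma(t))}.$$
Our kernels are the $q^{3D+1}$ operators $z\otimes z$, with repetitions to reach $M$.

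Let $P$ be a polynomial in $D$ variables of total degree at most $D$. Let $\Gamma_P$ be the projection onto the functions supported on its graph, and define the unit vector
$$\phi_P=q^{-D/2}\sum_ae_{(a,P(a))}.$$
Average $z\otimes z$ over uniform $(a,a')$, taking $\sigma(t)=P(a+ta')$. The points $a+ta'$ are uniform and pairwise independent, so the average equals
$$q^{1-D}\big(\Gamma_P+(q-1)\,\phi_P\otimes\phi_P\big).$$
After rescaling, we obtain weights $\theta^P$ for which $K_{\theta^P}$ has eigenvalue $q/n$ on $\phi_P$ and all other eigenvalues at most $1/n$. Therefore
$$r(\theta^P)\le2/n,\qquad \sqrt{q/n}\,\phi_P\in B_{\theta^P}.$$

For $P\ne P'$, the Schwartz–Zippel lemma gives $\langle\phi_P,\phi_{P'}\rangle\le D/q\le1/2$. The logarithm of the number of polynomials is
$$\binom{2D}{D}\log q\ge2^D\ge q/2.$$
Also $\|\sqrt{q/n}\,\phi_P\|_\infty=q/\sqrt n\le1/2$, because $n\ge q^{D+1}$. With $\Theta=\{\theta^P\}$, inequality (7) gives minimax risk at least $cq/n$ in both models. ∎
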